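# A Second Derivative Proof of the Logarithmic Duality Gap Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Megretski proved that the semidefinite relaxation of the problem of maximizing a quadratic form subject to $n>60$ constraints $|a_k'x|\le 1$ overestimates the maximum by a factor of at most $2\log n$. This paper derives the bound from the second derivative test for one explicit function, with no random variables, integrals or tail estimates. The proof covers all $n\ge3$, and also gives the smaller factor $2\log n-2\log\log n+o(1)$. Megretski's companion theorem, that no constant factor suffices for general symmetric matrices on the hypercube, is proved by writing down a quadratic form.

## 1. Introduction

Semidefinite relaxation replaces a hard quadratic program by a convex one, and a duality gap bound measures what is lost in the exchange. The main such bound in Megretski's paper [8] is Theorem 4.7. For any quadratic form and any $n>60$ symmetric linear constraints, it states that the two optimal values differ by a factor of at most $2\log n$. Theorem 4.8 of the same paper shows that the factor has to grow with $n$.

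Several arguments give a bound of order $\log n$. The precise factor $2\log n$ is more delicate, because the usual exponential estimate counts $2n$ half-spaces and gives $2\log(2n)$. In [8] the difference is recovered by integrating Gaussian tails and checking a numerical inequality.

The proof given here subtracts a smooth penalty from the objective and examines a point of maximum. The penalty assigns to the constraints positive weights with sum $2\log n$. The weights of the inactive constraints bound the objective in all directions in which the point is free to move. Each active constraint blocks at most one direction, and its weight is large enough to pay for that direction.

Section 2 states the problem and reviews earlier work. Section 3 proves both theorems, without using any result from the references.

### Notation and Terminology

Vectors are real columns, the prime denotes transposition, and $|x|$ is the Euclidean norm. $S_d$ is the set of real symmetric $d$-by-$d$ matrices, and $X\ge0$ means that $X$ is positive semidefinite. The standard basis vectors are $e_i$, the cardinality of a set $A$ is $|A|$, and logarithms are natural.

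## 2. Quadratic Programs with Amplitude Constraints

This section defines the two optimal values and describes the known ways of comparing them.

### 2.1. The Program and its Relaxation

Let $P\in S_d$ and $a_1,\dots,a_n\in\mathbf R^d$ be arbitrary, and put
$$K=\{x\in\mathbf R^d:\ |a_k'x|\le1,\ \ k=1,\dots,n\}.$$
The quadratic program and its relaxation have the values
$$J_*=\sup\{x'Px:\ x\in K\},\tag{1}$$
$$\hat J_*=\sup\{\mathrm{tr}[PX]:\ X\in S_d,\ X\ge0,\ a_k'Xa_k\le1,\ \ k=1,\dots,n\}.\tag{2}$$
Taking $x=0$ in (1) and $X=xx'$ in (2) shows that $0\le J_*\le\hat J_*\le\infty$. The matrix $P$ may be indefinite, and $K$ may be unbounded. The hypercube is the case $d=n$, $a_k=e_k$.

### 2.2. Earlier Work

**2.2.1. Randomized Proofs.** Nemirovski, Roos and Terlaky [9] use random signs and a large deviation inequality. In the setting (1), (2) their factor is $2\log(2n)$. Megretski [8] takes a Gaussian vector $w$ with covariance $X$ and shows that $\mathbf E\max_k(a_k'w)^2\le2\log n$ for $n>60$.

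For the hypercube and matrices with zero diagonal, Charikar and Wirth [4] obtain a factor $O(\log n)$ by truncating Gaussian variables. Wu and Yang [13] have recently shown that the best factor in this narrower class is $(1+o(1))\log n$.

**2.2.2. The Idea of Nesterov.** The closest predecessor of the present proof is due to Nesterov [10]. He applies second order optimality conditions on sections of $\ell_p$ balls, and deduces a logarithmic bound with a larger constant for sections of the hypercube. The idea of obtaining a gap bound from such conditions is his.

Two other ingredients are familiar from discrepancy theory. The hyperbolic cosine potential is usually credited to Spencer [12]. Giving up one dimension for each tight constraint is the device of Beck and Fiala [3] and of Lovett and Meka [7]. Reis and Song [11] also apply the second derivative test at an extremum of a discrepancy potential. What appears to be new below is that the weights of the active constraints cover the cost of the lost dimensions.

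**2.2.3. Lower Bounds.** The proof in [8] that the gap on the hypercube is unbounded uses a net on a sphere and a separating functional, and it does not exhibit $P$. Alon, Makarychev, Makarychev and Naor [1] established the order $\log n$, even for matrices with zero diagonal. Explicit or essentially explicit examples appear in [2, 6], and related Gram matrices are studied in [5].

The example in Section 3.2 penalizes deviation from a subspace, an idea also used in [6, 13]. Its merit is only that it is quick to verify.

## 3. Deterministic Proofs of Duality Gap Bounds

The upper bound is proved first, and then an example shows that the gap is unbounded.

### 3.1. The Upper Bound

**Theorem 3.1.** *Let $t>0$ satisfy $te^{t/2}\ge2n$. Then $\hat J_*\le tJ_*$ for all data $P,a_1,\dots,a_n$ in (1), (2). In particular,*
$$\hat J_*\le2\log(n)\,J_*\qquad\text{for all } n\ge3.$$

*Proof.* Assume $J_*<\infty$, and fix a matrix $X$ feasible in (2). It is enough to prove that $\mathrm{tr}[PX]\le t$ when
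$$x'Px\le1-\delta|x|^2\quad\text{on }K,\ \text{ for some }\delta>0.\tag{3}$$
The general case follows by applying this to $(P-\epsilon I)/(J_*+\epsilon)$ and letting $\epsilon\downarrow0$.

By (3), the function
$$F(x)=\frac t2\,x'Px-\log\Phi(x),\qquad\text{where}\quad\Phi(x)=\sum_{k=1}^n\cosh(t\,a_k'x),$$
attains its maximum over $K$ at some point $z$. Define the active set and the weights by
$$A=\{k:\ |a_k'z|=1\},\qquad\lambda_k=\frac{t\cosh(t\,a_k'z)}{\Phi(z)},$$
so that $\sum_k\lambda_k=t$. Since $F(z)\ge F(0)=-\log n$ and $z'Pz\le1$, we have
$$\Phi(z)\le ne^{t/2}\le te^t/2\le t\cosh t.$$
Hence
$$\lambda_k\ge1\qquad\text{for }k\in A.\tag{4}$$

Let $v$ be orthogonal to every $a_k$ with $k\in A$. Then $z+sv\in K$ for small $|s|$, so the second derivative of $F(z+sv)$ at $s=0$ is not positive. With dots denoting derivatives in $s$ at $s=0$, this reads
$$t\,v'Pv\le\ddot\Phi/\Phi-(\dot\Phi/\Phi)^2\le\ddot\Phi/\Phi=t\sum_{k\notin A}\lambda_k(a_k'v)^2.\tag{5}$$

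Choose an orthonormal basis $u_1,\dots,u_d$ of $\mathbf R^d$ whose first $r\le|A|$ elements have the same span as the vectors $X^{1/2}a_k$, $k\in A$. Put $v_j=X^{1/2}u_j$. Then
$$X=\sum_jv_jv_j',\qquad\sum_j(a_k'v_j)^2=a_k'Xa_k\le1\quad\text{for all }k.$$
In particular, every $v_j$ lies in $K$, so $v_j'Pv_j\le1$. For $j>r$ and $k\in A$ we have $a_k'v_j=(X^{1/2}a_k)'u_j=0$, so (5) applies to these $v_j$. Therefore, using (4) in the last inequality,
$$\mathrm{tr}[PX]=\sum_{j\le r}v_j'Pv_j+\sum_{j>r}v_j'Pv_j\ \le\ |A|+\sum_{k\notin A}\lambda_k\ \le\ \sum_{k=1}^n\lambda_k=t.$$

Finally, $t=2\log n$ satisfies $te^{t/2}=2n\log n\ge2n$ when $n\ge3$. $\square$

### 3.2. An Explicit Unbounded Gap

**Theorem 3.2.** *For $m\ge1$ and $n=m+2^m$, let $P\in S_n$ be the matrix of the quadratic form*
$$\sigma(x,y)=|x|^2-\sum_{s\in\{-1,1\}^m}\bigl(s'x-\sqrt m\,y_s\bigr)^2,\qquad x\in\mathbf R^m,\quad y=(y_s)\in\mathbf R^{2^m}.$$
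*On the hypercube $[-1,1]^n$ one has $1\le J_*\le\sqrt m+1/4$ and $\hat J_*\ge m$. Consequently $\hat J_*/J_*\to\infty$ as $m\to\infty$.*

*Proof.* Given $(x,y)\in[-1,1]^n$, choose $s$ with $s'x=\sum_i|x_i|\ge|x|^2$, and put $h=s'x-\sqrt m\,y_s$. Then
$$\sigma(x,y)\le s'x-h^2=\sqrt m\,y_s+h-h^2\le\sqrt m+1/4.$$
For $i=1,\dots,m$, let $v_i\in[-1,1]^n$ be the vector with $x=e_i$ and $y_s=s_i/\sqrt m$. Then $\sigma(v_i)=1$, so $J_*\ge1$. The matrix $X=\sum_iv_iv_i'\ge0$ has unit diagonal, and $\mathrm{tr}[PX]=m$. $\square$

### 3.3. Discussion

**3.3.1. Strength of the Bounds.** Theorems 3.1 and 3.2 contain Theorems 4.7 and 4.8 of [8], respectively. The least $t$ allowed in Theorem 3.1 solves $t/2+\log(t/2)=\log n$. Thus, uniformly in the data,
$$\hat J_*\le\bigl(2\log n-2\log\log n+o(1)\bigr)J_*\qquad(n\to\infty).$$
No claim is made that the second term is optimal.

**3.3.2. Comparison with the Gaussian Proof.** The argument in [8] needs Gaussian vectors, a union bound, an estimate of a double tail integral, a choice of cutoff, and a numerical check for $n>60$. Here the whole quantitative part is the comparison $F(z)\ge F(0)$ and the differentiation in (5). The only numerical fact used is $\log3\ge1$.

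The Gaussian argument keeps one advantage: it supplies a randomized rounding procedure. The present proof uses only the existence of $z$. This suffices for the gap bound, but it does not by itself give an efficient way to find a good point of $K$.

## References

[1] N. Alon, K. Makarychev, Y. Makarychev and A. Naor, *Quadratic forms on graphs*, Invent. Math., **163** (2006), 499–522.

[2] S. Arora, E. Berger, E. Hazan, G. Kindler and M. Safra, *On non-approximability for quadratic programs*, Proc. 46th IEEE Symp. on Foundations of Computer Science, 2005.

[3] J. Beck and T. Fiala, *"Integer-making" theorems*, Discrete Appl. Math., **3** (1981), 1–8.

[4] M. Charikar and A. Wirth, *Maximizing quadratic programs: extending Grothendieck's inequality*, Proc. 45th IEEE Symp. on Foundations of Computer Science, 2004.

[5] B. S. Kashin and S. J. Szarek, *On the Gram matrices of systems of uniformly bounded functions*, Proc. Steklov Inst. Math., **243** (2003), 227–233.

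[6] S. Khot and R. O'Donnell, *SDP gaps and UGC-hardness for Max-Cut-Gain*, Theory of Computing, **5** (2009), 83–117.

[7] S. Lovett and R. Meka, *Constructive discrepancy minimization by walking on the edges*, SIAM J. Comput., **44** (2015), 1573–1582.

[8] A. Megretski, *Relaxations of quadratic programs in operator theory and system analysis*, in Systems, Approximation, Singular Integral Operators, and Related Topics, Oper. Theory Adv. Appl., **129**, Birkhäuser, 2001, 365–392.

[9] A. Nemirovski, C. Roos and T. Terlaky, *On maximization of quadratic form over intersection of ellipsoids with common center*, Math. Program., **86** (1999), 463–473.

[10] Yu. Nesterov, *Global quadratic optimization via conic relaxation*, CORE Discussion Paper 1998/60, 1998.

[11] V. Reis and Z. Song, *Three standard deviations suffice while one does not*, arXiv:2609.34471, 2026.

[12] J. Spencer, *Balancing games*, J. Combin. Theory Ser. B, **23** (1977), 68–74.

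[13] J. Wu and F. Yang, *Quantitative bounds for graph Grothendieck constants*, arXiv:2612.07169, 2026.
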